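# Set It and Leave It: One Skip Price Earns 91% of Optimal Anonymous Revenue under Regular Values and Concave Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile games repeatedly sell skips to players who may quit at any time. For players whose value for a task does not depend on the skip price, Lundy, Raman, Fu and Leyton-Brown (2023) proved that an adaptive scheme, Myerson Threshold pricing, earns a $1/e$ fraction of the revenue of a designer who knows every player's type. They assume a monotone hazard rate (MHR) and a regularity condition on retention. We show that one unchanging price has stronger guarantees under weaker assumptions.

Suppose that the retention distribution is concave, which their condition implies. The best static price then earns more than $0.911$ of the revenue of optimal adaptive anonymous pricing when values are regular, and a tight $1/2$ when values are arbitrary. Myerson Threshold pricing cannot guarantee more than $2/3$, even under MHR. Against the known-types benchmark, the same price earns a fraction $(1-\eta+\eta^2)e^{\eta-1}\ge 1/e$ under MHR, where $\eta$ is the price elasticity of churn. With no assumption on retention, it still earns $0.771$ of optimal anonymous revenue and a tight $1/3$ of known-types revenue under MHR.

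## 1 Introduction

Many free-to-play games make players wait for a timer and then offer to remove the wait for a fee. The same players see this offer again and again, so its price matters twice. It determines who pays today, and it affects who is still playing tomorrow. Impatient players are both the best customers and the first to leave, so the audience changes over time. It is natural to expect that a good designer must keep adjusting the price.

Lundy et al. [2023] formalized this problem for *insensitive* players, whose value for a task does not vary with the price. Their Myerson Threshold (MT) pricing recomputes a capped monopoly price for the survivors at every task. Their main approximation theorem says that MT pricing earns at least $\mathrm{KT}/e$, where $\mathrm{KT}$ is the optimal revenue with known types. The theorem requires MHR marginal values and a *retention regular* distribution of outside options. Since $\mathrm{KT}$ bounds the revenue $\mathrm{OPT}$ of the best anonymous pricing scheme, MT pricing also earns $\mathrm{OPT}/e$. To our knowledge these are the best guarantees known for the model.

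We show that adjusting the price is worth little. The table lists the fraction of each benchmark that the best *static* price is guaranteed to earn from insensitive players. Here $\beta$ is the designer's discount factor, and $\eta\in[0,1]$ is the elasticity of churn at the static price. Concave retention includes every retention regular distribution. "Tight" means that static pricing has no better guarantee.

| Values | Benchmark | Concave retention | Any retention |
|---|---|---|---|
| MHR | OPT | $0.911$ | $0.771$ |
| Regular | OPT | $0.911$ | $1/2$ |
| Arbitrary | OPT | $1/2$ (tight) | $1/(1+\ln\frac1{1-\beta})$ (tight) |
| MHR | KT | $(1-\eta+\eta^2)e^{\eta-1}$ | $1/3$ (tight) |

The two benchmarks behave differently. Against KT, no anonymous scheme has a worst-case constant above $1/e$. Our bound nevertheless exceeds $1/e$ on every instance satisfying the earlier hypotheses, and it extends to heavier tails. Against OPT, the constant rises from $1/e\approx0.368$ to $0.911$, and either hypothesis can be dropped entirely while still beating $1/e$. All the guarantees also hold for a large population with independently drawn outside options, which Lundy et al. examined only by simulation.

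The paper proceeds as follows. Section 2 reviews related work and Section 3 states the model. Section 4 gives upper bounds on optimal revenue and reduces the comparison with OPT to a one-step inequality. Section 5 proves our main results, for concave retention, and shows that MT pricing cannot match the $0.911$ guarantee. Section 6 removes the assumption on retention, and Section 7 concludes.

## 2 Related Work

Our starting point is Lundy et al. [2023]. We take from them the model, the formula for a buyer's lifetime revenue, and the observation that departures truncate the value distribution from the right. They also show that KT is inapproximable for unrestricted values, so a distribution-free guarantee needs another benchmark.

Abandonment has also been studied for a single user. Johari and Schmit [2018] show that a constant action is optimal when the user's tolerance is redrawn independently in each period, which is essentially the known-types problem. Here one price is shared by a heterogeneous population, and a constant price is no longer optimal.

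Static prices are known to be nearly optimal in several other dynamic settings. Besbes, Elmachtoub and Sun [2022] and Elmachtoub and Shi [2023] prove this for reusable resources, and Bergquist and Elmachtoub [2023] give guarantees for queues. In those models prices affect congestion, but not the value distribution of future customers.

For a single sale, the $1/e$ ratio between monopoly revenue and expected value under MHR is classical [Hartline, 2013]. Cole and Roughgarden [2014] introduced $\alpha$-strong regularity. The corresponding single-sale constant $\alpha^{1/(1-\alpha)}$ and the method of comparison with generalized Pareto distributions are known; see Cole and Rao [2017] and Schweizer and Szech [2019]. We apply this method to values and retention together. Our split of the population in Theorem 5.5 is in the spirit of the core–tail decomposition of Li and Yao [2013].

## 3 The Model

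Completing a task is worth $v>0$. A player with patience $\gamma\in[0,1]$ has *marginal value* $X=(1-\gamma)v$ for a skip, and $X$ stays fixed across tasks. We write $q(x)=\Pr[X\ge x]$ and assume $\Pr[X>0]>0$.

In task $k=0,1,\dots$ the designer posts a price $p_k\in[0,v]$. The player is myopic: she buys if $X\ge p_k$ and gets utility $v-\min(X,p_k)$. A retention threshold $r_k\ge0$ is then drawn from $F_r$, and she quits forever if her utility is below it. Revenue is the expected sum of payments, discounted by $\beta\in[0,1)$ per task. Both distributions may have atoms.

**Definition 3.1.** An *anonymous scheme* is a sequence of random prices such that $X$ is independent of $(p_k,r_k)_{k\ge0}$, and each $r_k$ is independent of $(p_0,r_0,\dots,r_{k-1},p_k)$. The supremum of their revenues is $\mathrm{OPT}$.

This is the setting of Lundy et al., in which all players share each threshold and the designer may react to past thresholds. It also covers a continuum of players whose thresholds within a task are independent or partly correlated. There, prices simply carry less information about a given player's past thresholds.

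Define the *churn rate* and the *lifetime revenue* of a buyer at price $p$ by
$$\lambda(p)=1-\beta F_r(v-p),\qquad g(p)=\sum_{k\ge0}p\,\big(\beta F_r(v-p)\big)^k=\frac p{\lambda(p)}.$$
The function $\lambda$ is nondecreasing and left-continuous, with values in $[1-\beta,1]$. Integrals $\int_0^p\cdot\,d\lambda$ are taken over $[0,p)$. For a continuous nonincreasing $h$ on $[0,p]$ with $h(0)=1$, integration by parts gives
$$\lambda(0)+\int_0^p h\,d\lambda=h(p)\lambda(p)+\int_0^p\lambda\,(-dh).\tag{1}$$

**Definition 3.2.** *Static pricing* charges a maximizer $p^*$ of $g(p)q(p)$ in every task. Its revenue is $R=g(p^*)q(p^*)>0$.

The maximum exists by upper semicontinuity, and $R$ does not depend on how thresholds are correlated across players. For comparison, let $p_r$ maximize $g$. MT pricing charges the smaller of $p_r$ and the monopoly price for the current survivors.

**Definition 3.3.** For $\alpha\in[0,1)$, values are *$\alpha$-strongly regular* if $q^{-(1-\alpha)}$ is convex on $[0,\infty)$, with value $+\infty$ where $q=0$. They are *regular* if this holds for $\alpha=0$, and *MHR* if $-\ln q$ is convex. Retention is *concave* if $F_r$ is concave on $[0,v]$, in which case $\lambda$ is convex.

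For distributions with densities, the conditions on values are the usual ones. MHR implies $\alpha$-strong regularity for every $\alpha$, which implies regularity. If values are regular and $q(p)>0$, then $q$ is continuous on $[0,p]$.

Lundy et al. call $F_r$ *retention regular* if $\phi(x)=x-\lambda(x)/\lambda'(x)$ is nondecreasing, where $\lambda'(x)=\beta f_r(v-x)>0$ and $f_r$ is the density.

**Lemma 3.4.** *Retention regularity implies concave retention.*

*Proof.* Fix $x$. For $z\ge x$ we have $\lambda'(z)/\lambda(z)=1/(z-\phi(z))\ge1/(z-\phi(x))$. Integrating gives $\lambda(z)/(z-\phi(x))\ge\lambda(x)/(x-\phi(x))=\lambda'(x)$. Hence $\lambda'(z)\ge\lambda(z)/(z-\phi(x))\ge\lambda'(x)$. ∎

**Lemma 3.5.** *Regularity and MHR are preserved by conditioning on $X\le t$.*

*Proof.* The new survival function is proportional to $(q-c)^+$, where $c=\Pr[X>t]$. Its reciprocal is obtained from $1/q$ by the map $y\mapsto y/(1-cy)$. Its negative logarithm is obtained from $-\ln q$ by $y\mapsto-\ln(e^{-y}-c)$. Both maps, extended by $+\infty$, are nondecreasing and convex. ∎

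## 4 Upper Bounds on Optimal Revenue

This section makes no assumption on retention. We first record the known-types revenue, which Lundy et al. computed under retention regularity.

**Proposition 4.1.** *The optimal revenue from a player with known marginal value $x$ is $G(x)=\max_{p\le x}g(p)$. Hence $\mathrm{OPT}\le\mathrm{KT}=\mathbf E[G(X)]$.*

*Proof.* A static price attains $G(x)$. Now take any scheme, and let $s_k$ be $\beta^k$ times the probability that the player reaches task $k$. If she buys at price $p$, then $p\le G(x)\lambda(p)$. So whether or not she buys, she pays at most $G(x)(1-\beta\Pr[\text{she stays}\mid p])$. Her expected discounted payment in task $k$ is therefore at most $G(x)(s_k-s_{k+1})$. These bounds sum to $G(x)$. ∎

The next bound uses anonymity, and it can be far smaller than KT.

**Lemma 4.2.** *Let $W:[0,v]\to[0,\infty)$ be nondecreasing. If*
$$p\Pr[p\le X\le t]+\int_0^pW\,d\lambda\le\lambda(p)W(t)\qquad\text{for all }0\le p\le t\le v,\tag{2}$$
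*then $\mathrm{OPT}\le W(v)$.*

*Proof.* Let $Z_k=v-r_k$. The player survives task $k$ exactly when $\min(X,p_k)\le Z_k$. She therefore reaches task $k$ exactly when $X\le t_k$, where $t_0=v$ and
$$t_{k+1}=\begin{cases}t_k&\text{if }Z_k\ge\min(p_k,t_k),\\ Z_k&\text{otherwise.}\end{cases}$$
Set $W=0$ on negative numbers. Condition on the prices and thresholds up to and including $p_k$. If $t_k\ge0$, put $p=\min(p_k,t_k)$. The expected payment in task $k$ is at most $p\Pr[p\le X\le t_k]$, and
$$\beta\,\mathbf E[W(t_{k+1})]=(1-\lambda(p))W(t_k)+\int_0^pW\,d\lambda .$$
By (2), the expected payment is at most $W(t_k)-\beta\,\mathbf E[W(t_{k+1})]$. This also holds when $t_k<0$. Multiply by $\beta^k$, take expectations and sum. ∎

Our main choice of $W$ is a multiple of the best static revenue from the survivors,
$$R_t=\max_{s\le t}\,g(s)\Pr[s\le X\le t].$$
This quantity is nondecreasing in $t$, and $R_v=R$.

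**Lemma 4.3.** *Fix $\lambda$ and $\theta>0$. Suppose that every regular value distribution satisfies*
$$\theta\,p\,q(p)\le\lambda(0)R+\int_0^p(R-R_t)\,d\lambda(t)\qquad\text{whenever }p\,q(p)>0.\tag{3}$$
*Then $R\ge\theta\,\mathrm{OPT}$ for every regular value distribution. The same holds with MHR in place of regularity.*

*Proof.* The right side of (3) is nonnegative, so (3) holds for all $p\in[0,v]$. We verify (2) for $W(t)=R_t/\theta$. If $R_t=0$, both sides of (2) vanish. Otherwise, Lemma 3.5 lets us apply (3) to $X$ conditioned on $X\le t$. After multiplying by $\Pr[X\le t]$, we get, for $p\le t$,
$$\theta\,p\Pr[p\le X\le t]\le\lambda(p)R_t-\int_0^pR_z\,d\lambda(z).$$
This is (2). ∎

Repricing pays only through the players who remain after the current buyers leave. Inequality (3) limits what those players are worth.

## 5 Static Pricing for Concave Retention

We proceed in three steps. We compare static pricing with OPT for regular values, then with OPT for arbitrary values, and finally with KT.

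### 5.1 Regular Values

Let $\eta=p^*\lambda'_-(p^*)/\lambda(p^*)$ be the *elasticity of churn* at the static price, where $\lambda'_-$ is the left derivative. Optimality of $p^*$ lets us bound both distributions using a single parameter.

**Lemma 5.1.** *Let retention be concave, let values be $\alpha$-strongly regular, and put $\kappa=1-\alpha$. There is $\sigma\in[\eta,1]$ such that, writing $y=x/p^*$,*
$$\lambda(x)\ge\lambda(p^*)(1-\sigma+\sigma y),\qquad q(x)\le q(p^*)\big(1+\kappa(1-\sigma)(y-1)\big)^{-1/\kappa}.\tag{4}$$
*If $\sigma=1$, then $R=\max g$.*

*Proof.* Let $\psi=q^{-\kappa}$, and extend $\lambda$ by $+\infty$ beyond $v$. Both functions are convex, nondecreasing and left-continuous. Using one-sided derivatives at $p^*$, set
$$a_\pm=\frac{p^*\lambda'_\pm(p^*)}{\lambda(p^*)},\qquad b_\pm=\frac{p^*\psi'_\pm(p^*)}{\kappa\,\psi(p^*)}.$$
These are nonnegative, and $a_+,b_+$ may be infinite. Since $p^*$ maximizes $\ln x-\ln\lambda(x)-\kappa^{-1}\ln\psi(x)$, we have $a_-+b_-\le1\le a_++b_+$. So there is $\sigma\in[a_-,a_+]$ with $1-\sigma\in[b_-,b_+]$. The corresponding supporting lines of $\lambda$ and $\psi$ give (4).

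If $\sigma=1$, then (4) gives $g\le g(p^*)$ and $q(p^*)\ge q(0)=1$. ∎

For $\alpha=0$, equality in (4) corresponds to uniform retention and a shifted equal-revenue distribution. We need two elementary inequalities about this pair, which are proved in Appendix A.

**Lemma 5.2.** *For $m>0$, let $g_0(x)=x/(1+x)$ and $q_0(x)=(1+m)^2/(x+m^2)$. Then $g_0q_0\le1$. Moreover, there is a positive, continuous, decreasing function $h$ with $h(0)=1$ such that*

*(a) $g_0(s)\big(q_0(s)-q_0(t)\big)\le1-h(t)$ for all $0\le s\le t$;*

*(b) $1+\int_0^ph(t)\,dt\ge(21/22)^2\,p\,q_0(p)$ for all $p>0$.*

We can now prove our main result.

**Theorem 5.3.** *If retention is concave and values are regular, then*
$$R\ge(21/22)^2\,\mathrm{OPT}>0.911\,\mathrm{OPT}.$$

*Proof.* We verify (3) with $\theta=(21/22)^2$. Fix $p$ with $p\,q(p)>0$, and take $\sigma$ from Lemma 5.1 with $\alpha=0$.

We first handle the two boundary cases. If $\sigma=0$, then (4) gives $p\,q(p)\le p^*q(p^*)=\lambda(p^*)R\le\lambda(0)R$, so (3) holds. If $\sigma=1$, then $R=\max g$, so $R_t\le R(1-q(p))$ for $t<p$. The right side of (3) is then at least $R\,q(p)\lambda(p)\ge p\,q(p)$.

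Now let $0<\sigma<1$ and $m=\sigma/(1-\sigma)$. Inequality (3) is unaffected by changing the unit of money, or by multiplying $\lambda$ or the total mass of players by a constant. We may thus assume that $p^*=m$, $\lambda(p^*)=1+m$ and $R=1$. Then (4) reads
$$\lambda(x)\ge1+x,\qquad q(x)\le q_0(x).$$
In particular, $g\le g_0$.

Bounding $R_t$ requires control of differences of $q$, so the pointwise bound on $q$ is not enough. Let $\omega=q/q_0\le1$ and $w=\omega(p)$. On $[0,p]$, the function $1/\omega$ is a convex function divided by a positive affine function, so its sublevel sets are intervals. For $s\le t<p$ it follows that
$$\omega(t)\ge\min(\omega(s),w)\ge\omega(s)\,w.$$
Since $q$ is continuous on $[0,p]$, the mass of $[s,t]$ is
$$q(s)-q(t)\le\omega(s)\big(q_0(s)-w\,q_0(t)\big)\le(1-w)\,q_0(s)+w\big(q_0(s)-q_0(t)\big).$$
Multiplying by $g(s)\le g_0(s)$ and applying Lemma 5.2 gives
$$R_t\le(1-w)+w(1-h(t))=1-w\,h(t).$$

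The right side of (3) is therefore at least $w\big(\lambda(0)+\int_0^ph\,d\lambda\big)$. By (1), replacing $\lambda$ with the smaller function $1+x$ can only decrease this expression. By Lemma 5.2(b), it is thus at least
$$w\Big(1+\int_0^ph(t)\,dt\Big)\ge w\,\theta\,p\,q_0(p)=\theta\,p\,q(p).\qquad∎$$

The constant is close to the best possible, and no analysis of MT pricing could reach it.

**Proposition 5.4.** *With uniform retention:*

*(a) there are regular values for which $R<0.938\,\mathrm{OPT}$;*

*(b) for every $\epsilon>0$, there is an instance with uniform values on which MT pricing earns at most $(2/3+\epsilon)R$.*

*Proof.* (a) Let $v=3/2$ and $\beta=3/5$. Let $F_r$ be uniform on $[0,v]$, and let $q(x)=1/(1+x)$ on $[0,v]$. Then $\lambda(p)=\frac25(1+p)$ and $R=\frac58$, and $R_t=\frac58\big(\frac t{1+t}\big)^2$ for $t<v$. Charging $v$ once and then the best static price for the survivors earns
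$$v\,q(v)+\int_0^vR_t\,d\lambda(t)=0.6+\tfrac14(2.1-2\ln2.5)>0.6668>R/0.938.$$

(b) Let $v=1$, with values and thresholds uniform on $[0,1]$. Then $\lambda(p)=1-\beta+\beta p$ and $g$ is increasing. In the notation of Lemma 4.2, MT pricing therefore charges $t_k/2$. For $W(t)=2t/(3\beta)$ and $p=t/2$, the left side of (2) is $t^2/4+t^2/12=t^2/3$, which is at most $\lambda(t/2)W(t)$. The proof of Lemma 4.2 uses (2) only at prices that are charged, so MT pricing earns at most $2/(3\beta)$. The static price $p=\sqrt{1-\beta}$ earns at least $(1-p)/(1+p)$. Let $\beta\to1$. ∎

### 5.2 Arbitrary Values

A population with many light spenders and a separate group of "whales" is typically irregular. KT can then be arbitrarily larger than OPT, but static pricing remains competitive.

**Theorem 5.5.** *If retention is concave, then $R\ge\mathrm{OPT}/2$ for every value distribution. The constant is tight, even for two types and uniform retention.*

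*Proof.* Let $g^*=g(p_r)=\max g$ and $\mu=R/g^*\le1$. Split the value distribution into the *whales*, who form its top $\mu$ of mass, and the remainder, whose survival function is $(q-\mu)^+$. The revenue of a fixed anonymous scheme is the sum of its revenues from the two parts. By Proposition 4.1, the whales contribute at most $\mu g^*=R$.

Now consider the remainder. If $p\ge p_r$, then $q(p)\le q(p_r)\le\mu$, so nobody in it buys. If $p<p_r$, then $p\,q(p)\le R\lambda(p)$ gives
$$p\,(q(p)-\mu)\le R\Big(\lambda(p)-\frac p{g^*}\Big)\le R\,\lambda(0).$$
The last step holds because the expression in parentheses is convex, equals $\lambda(0)$ at $0$, and vanishes at $p_r$.

No player reaches task $k$ unless $r_0,\dots,r_{k-1}\le v$. The remainder therefore contributes at most
$$\sum_{k\ge0}\big(\beta F_r(v)\big)^kR\,\lambda(0)=R.$$

For tightness, take $v>1$, $\beta=v/(1+v)$ and $F_r$ uniform on $[0,v]$, so that $g(p)=(1+v)p/(1+p)$. Let $X=v$ with probability $1/v$, and $X=1/v$ otherwise. Then $R=1$. Charging $v$ once and $1/v$ thereafter earns $1+\beta(1-1/v)(1-1/v^2)$, which tends to $2$ as $v\to\infty$. ∎

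### 5.3 Comparison to Known Types

We now return to the benchmark of Lundy et al.

**Theorem 5.6.** *Let retention be concave. If values are $\alpha$-strongly regular, then $R\ge\rho_\alpha(\eta)\,\mathrm{KT}$, where*
$$\rho_\alpha(\eta)=(\alpha-\alpha\eta+\eta^2)\big(\alpha+(1-\alpha)\eta\big)^{\alpha/(1-\alpha)}\ge\alpha^{1/(1-\alpha)},$$
*and $\rho_0(\eta)=\eta^2$. If values are MHR, then*
$$R\ge(1-\eta+\eta^2)\,e^{\eta-1}\,\mathrm{KT}\ge\mathrm{KT}/e.$$

*Proof.* The function $\rho_\alpha$ is increasing, because its logarithmic derivative is
$$\frac{\alpha\eta+(2-\alpha)\eta^2}{(\alpha-\alpha\eta+\eta^2)(\alpha+(1-\alpha)\eta)}.$$
It thus suffices to prove $R\ge\rho_\alpha(\sigma)\mathrm{KT}$ for the $\sigma$ of Lemma 5.1. If $\sigma=1$, then $R=\max g\ge\mathrm{KT}$. If $\alpha=\sigma=0$, there is nothing to prove.

Otherwise, put $\xi=1-\sigma>0$ and $B=1-\kappa\xi=\alpha+(1-\alpha)\sigma>0$. The function $u(y)=y/(\xi+\sigma y)$ is increasing and concave, and (4) gives $G(x)\le g(p^*)u(x/p^*)$. Using (4) again,
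$$\mathrm{KT}\le g(p^*)\int_0^\infty u'(y)\,q(p^*y)\,dy\le R\,B^{-1/\kappa}\,\mathbf E[u(Y)],$$
where $\Pr[Y\ge y]=(1+\kappa\xi y/B)^{-1/\kappa}$.

For $\alpha>0$ we have $\mathbf E[Y]=B/(\alpha\xi)$, so Jensen's inequality gives
$$\mathbf E[u(Y)]\le\frac B{\alpha\xi^2+\sigma B}=\frac B{\alpha-\alpha\sigma+\sigma^2}.$$
For $\alpha=0$ the same bound follows from $u\le1/\sigma$. Hence $\mathrm{KT}\le R/\rho_\alpha(\sigma)$.

For MHR values, let $\alpha\to1$, noting that $\eta$ does not depend on $\alpha$. The limit $(1-\eta+\eta^2)e^{\eta-1}$ equals $1/e$ at $\eta=0$ and has derivative $(\eta+\eta^2)e^{\eta-1}$. ∎

Retention regularity gives $\eta>0$. On every instance covered by the theorem of Lundy et al., our guarantee against their benchmark is therefore strictly above $1/e$, and it rises to $1$ as $\eta\to1$.

The worst-case constant itself cannot be raised by any anonymous scheme. If $q(x)=e^{-x}$ on $[0,v]$, then $\mathrm{OPT}\le1/(e(1-\beta))$ and $\mathrm{KT}\ge1-e^{-v}$, and we may take $\beta$ small and $v$ large.

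## 6 Static Pricing for Arbitrary Retention

Concavity fails when outside options cluster around the quality of a rival game. We now let $F_r$ be any distribution. The examples for this section are in Appendix B.

**Theorem 6.1.** *For every retention distribution, $R\ge\mathrm{OPT}/2$ if values are regular, and $R\ge\frac12\cosh(1)\,\mathrm{OPT}>0.771\,\mathrm{OPT}$ if values are MHR.*

*Proof.* We verify (3). Fix $p$ with $p\,q(p)>0$. For $s\le t<p$,
$$g(s)\big(q(s)-q(t)\big)\le R\big(1-q(t)/q(s)\big)\le R\big(1-q(t)\big),$$
so $R-R_t\ge R\,q(t)$. Apply (1) with $h=q$, and use $R\lambda(x)\ge x\,q(x)$. The right side of (3) is then at least
$$p\,q(p)^2+\int_0^px\,q(x)\,(-dq(x))=\frac12\,p\,q(p)^2+\frac12\int_0^pq(x)^2\,dx.$$

If values are regular, then $1/q(x)\le1+(1/q(p)-1)x/p$ on $[0,p]$. This gives $\int_0^pq^2\,dx\ge p\,q(p)$, so (3) holds with $\theta=1/2$.

If values are MHR, write $q(p)=e^{-H}$. Then $q(x)\ge e^{-Hx/p}$ on $[0,p]$, so the right side of (3) is at least
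$$\frac{p\,q(p)}2\Big(e^{-H}+\frac{\sinh H}H\Big),$$
where the quotient is $1$ at $H=0$. The expression in parentheses is convex in $H$. Its derivative vanishes at $H=1$, where its value is $\cosh1$. ∎

When both distributions are unrestricted, the loss is logarithmic in the designer's horizon.

**Theorem 6.2.** *For all value and retention distributions, $\mathrm{OPT}\le\big(1+\ln\frac1{1-\beta}\big)R$. The factor is tight for every $\beta$.*

*Proof.* Let $W(t)=R\big(1+\ln\frac{\lambda(t)}{\lambda(0)}\big)$. Since $\lambda$ is nondecreasing and left-continuous,
$$\int_0^pW\,d\lambda\le R\int_{\lambda(0)}^{\lambda(p)}\Big(1+\ln\frac z{\lambda(0)}\Big)dz=R\,\lambda(p)\ln\frac{\lambda(p)}{\lambda(0)}.$$
Also $p\,q(p)\le R\lambda(p)$. So the left side of (2) is at most $\lambda(p)W(p)\le\lambda(p)W(t)$. Lemma 4.2 and $\lambda(v)/\lambda(0)\le1/(1-\beta)$ give the bound. Appendix B.1 shows tightness. ∎

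Finally, the known-types guarantee survives with a slightly smaller constant, and some loss is unavoidable.

**Theorem 6.3.** *For MHR values and every retention distribution, $R\ge\mathrm{KT}/3$. This is tight for static pricing, and no anonymous scheme guarantees $0.348\,\mathrm{KT}$ on this class.*

*Proof.* Since $q$ is nonincreasing, $G(x)q(x)\le R$. Since $\lambda$ is nondecreasing, $G(x)\le G(s)\,x/s$ whenever $x\ge s>0$. Let $s=\max\{x:q(x)\ge1/e\}$, which is positive. Players below $s$ contribute
$$\mathbf E[G(X);X<s]\le R\int_0^s\frac{-dq}q=-R\ln q(s)\le R.$$

Either $q$ vanishes beyond $s$, or $q(s)=1/e$ and MHR gives $q(x)\le e^{-x/s}$ for $x\ge s$. In both cases $\int_s^\infty q\,dx\le s\,q(s)$. Hence
$$\mathbf E[G(X);X\ge s]\le\frac{G(s)}s\Big(s\,q(s)+\int_s^\infty q\,dx\Big)\le2R.$$
Adding the two parts gives the bound. Appendix B.2 gives the two examples. ∎

## 7 Conclusion

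For insensitive players with regular values and concave retention, a designer who never changes the skip price gives up less than 9% of optimal anonymous revenue. Choosing one price with retention in mind has a better guarantee than MT pricing, which reoptimizes at every task. Two questions remain open.

### 7.1 Exact Constants

The exact constant in Theorem 5.3 lies between $0.911$ and $0.938$, and it may be larger under MHR. We also do not claim that the constants in Theorem 6.1 are tight.

### 7.2 Richer Games

Our benchmark OPT allows one price per task. It would be useful to have similar guarantees against the best anonymous menu of partial skips, and for players whose value for a task grows with the skip price.

## Appendix A: Proof of Lemma 5.2

Put $n=1+m$, $c=m^2$ and $d=4m^2/n^2$. The identity $(1+s)(s+c)=n^2s+(s-m)^2$ shows that $g_0q_0\le1$. Define
$$\Sigma=\sqrt c+\sqrt d+\sqrt{c+d},\qquad T=\frac{\Sigma^2}2,\qquad h(t)=\frac{T^2}{(t+T)^2}.$$
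Since $\frac12\Sigma\,(\Sigma-2\sqrt{c+d})=\sqrt{cd}$, we have
$$T=\sqrt{2T(c+d)}+\sqrt{cd}.\tag{5}$$

**Part (a).** We claim that
$$g_0(s)\big(q_0(s)-q_0(t)\big)=\frac{n^2s(t-s)}{(1+s)(s+c)(t+c)}\le\frac{t^2}{(t+c)(t+d)}\le\frac{t(t+2T)}{(t+T)^2}=1-h(t).$$
The first inequality follows from the identity
$$t^2(1+s)(s+c)-n^2s(t-s)(t+d)=\big(t(s-m)+2ms\big)^2+(m-1)^2s^2t.$$
For the second, expand and use (5):
$$\begin{aligned}(t+2T)(t+c)(t+d)-t(t+T)^2&=(c+d)t^2+\big(2T(c+d)+cd-T^2\big)t+2Tcd\\&=\big(t\sqrt{c+d}-\sqrt{2Tcd}\big)^2.\end{aligned}$$

**Part (b).** Let $I=\int_0^ph\,dt=pT/(p+T)$, so that $1/p=1/I-1/T$. By the Cauchy–Schwarz inequality, and since $T>c$,
$$\frac{1+I}{p\,q_0(p)}=\frac{(1+I)\big(1-\frac cT+\frac cI\big)}{n^2}\ge\Big(\frac{\sqrt{1-c/T}+m}n\Big)^2=(1-\delta)^2,$$
where $\delta=\big(1-\sqrt{1-c/T}\big)/n$. It remains to show that $\delta\le1/22$.

Let $y=n+2-\sqrt{n^2+4}\in(0,2)$. Then
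$$n=\frac{y(4-y)}{2(2-y)},\qquad\Sigma=\frac mn\Big(n+2+\sqrt{n^2+4}\Big)=\frac{4m}y,\qquad\frac cT=\frac{y^2}8.$$
Using $\sqrt{1-z}\ge1-0.6z$ for $z\in[0,\frac12]$, we get
$$\delta=\frac{y(2-y)}{4(4-y)\big(1+\sqrt{1-y^2/8}\big)}\le\frac{y(2-y)}{(4-y)(8-0.3y^2)}.$$
Finally,
$$(4-y)(8-0.3y^2)-22y(2-y)=0.3y(y-1.2)^2+\big(21.52y^2-52.432y+32\big).$$
The quadratic is positive because $52.432^2<2750<4\cdot21.52\cdot32$. Hence $\delta\le1/22$. ∎

## Appendix B: Examples for Section 6

### B.1 Tightness of Theorem 6.2

The case $\beta=0$ is trivial, so let $\beta>0$. Fix an integer $N$ and a large $M$. Set $v=M^N$ and $\ell_i=(1-\beta)^{1-i/N}$ for $0\le i\le N$.

Let $v-r=M^i$ with probability $(\ell_{i+1}-\ell_i)/\beta$ for $0\le i<N$. Then $\lambda=\ell_0$ on $[0,1]$, and $\lambda=\ell_i$ on $(M^{i-1},M^i]$ for $i\ge1$. Let $X$ be supported on $\{1,M,\dots,M^N\}$, with $q(M^i)=\ell_i/(\ell_0M^i)$. Then $R=1/\ell_0$.

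Consider the scheme that always charges the highest surviving value. Its revenue $V_i$ from the population $\{X\le M^i\}$ satisfies
$$\ell_iV_i=M^i\Pr[X=M^i]+\sum_{j<i}(\ell_{j+1}-\ell_j)V_j.$$
As $M\to\infty$, the first term on the right tends to $\ell_iR$. In this limit $V_0=R$, and subtracting consecutive equations gives $V_{i+1}=V_i+R(1-\ell_i/\ell_{i+1})$. Therefore
$$V_N/R=1+N\big(1-(1-\beta)^{1/N}\big),$$
which tends to $1+\ln\frac1{1-\beta}$ as $N\to\infty$.

### B.2 Examples for Theorem 6.3

In both examples $q(x)=e^{-x}$ on $[0,v]$, and we let $v\to\infty$ and $\epsilon\to0$.

*Static pricing.* Let $\lambda(x)=ze^{1-z}$, where $z=\min(\max(x,\epsilon),1)$. This arises from $\beta=1-\lambda(0)$ and $F_r(v-x)=(1-\lambda(x))/\beta$. Then $g$ is linear on $[0,\epsilon]$, equals $e^{x-1}$ on $[\epsilon,1]$, and equals $x$ beyond $1$. Hence $R=1/e$, while
$$\mathrm{KT}\to\int_0^1e^{-1}\,dx+\int_1^\infty xe^{-x}\,dx=\frac3e.$$

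*All anonymous schemes.* Let $r=v-\epsilon$ with certainty, and let $\beta=1-e\epsilon$. Then $\lambda=e\epsilon$ on $[0,\epsilon]$ and $\lambda=1$ afterwards. Take $W=\epsilon$ on $[0,\epsilon]$ and $W=1/e+\epsilon$ afterwards. The left side of (2) is at most $\epsilon^2$ if $t\le\epsilon$, at most $\epsilon$ if $p\le\epsilon<t$, and at most $1/e+\epsilon$ if $p>\epsilon$. So (2) holds in each case, and $\mathrm{OPT}\le1/e+\epsilon$.

On the other hand, $G(x)=\max(1/e,x)$ for $x\ge\epsilon$, so $\mathrm{KT}\to1/e+e^{-1/e}$. In the limit,
$$\mathrm{OPT}/\mathrm{KT}\le\frac1{1+e^{1-1/e}}<0.348.$$
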